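# The Exact Order of Barron's Approximation Bound in the Number of Nodes and the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Barron proved that n sigmoidal nodes approximate a function whose Fourier magnitude distribution has first moment C with integrated squared error at most 4C²/n. The exact order of this bound is determined here, jointly in n and the dimension d, up to absolute constants. On a general bounded domain it is C²/(nm), where m is the least degree at which the polynomials in d variables have dimension at least n. On a Euclidean ball it is C²/(n max{m, ln n}). In particular, the dimension-free rate on the ball, and in Hilbert space, is 1/(n ln n) rather than 1/n. The upper bounds hold for every sigmoid and every probability measure, under Barron's restrictions on the coefficients. The matching lower bounds hold for step and ReLU networks with unrestricted weights.**

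***Index Terms*—Artificial neural networks, approximation of functions, ridge functions, dimension-free bounds, lower bounds.**

## I. Introduction

Call a bounded measurable function $\phi$ on the line *sigmoidal* if its limits at $-\infty$ and $+\infty$ are 0 and 1. A network with $n$ nodes is a function

$$f_n(x)=\sum_{k=1}^n c_k\phi(a_k\cdot x+b_k)+c_0. \tag{1}$$

Suppose that $C_f=\int|\omega||\tilde f(\omega)|\,d\omega$ is finite, where $\tilde f$ is the Fourier transform of $f$. Barron [1] showed that, for any probability measure on the ball $B_r$ of radius $r$, some network (1) has integrated squared error at most $(2rC_f)^2/n$. The bound is uniform in the dimension, the measure and the sigmoid. This paper finds the best order that can be had with the same uniformity. The simplest case of the result is the following.

*Proposition 1:* For every dimension $d$, every $f$ with $C_f<\infty$, every sigmoidal $\phi$, every probability measure $\mu$ on $B_r$ and every $n\ge2$, there is a network (1) with $c_0=f(0)$ and $\sum_{k\ge1}|c_k|\le2rC_f$ such that

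$$\int_{B_r}(f-f_n)^2\,d\mu\le\frac{50\,(rC_f)^2}{n\ln n}. \tag{2}$$

No bound of smaller order in $n$ holds for all $d$, $\mu$ and $\phi$, even with unrestricted coefficients.

The full statements, which cover arbitrary bounded domains and give the dependence on $d$, are in Section III. Upper bounds are proved in Sections IV and V, and lower bounds in Section VI. Section VII determines how much more a specially chosen activation can gain.

## II. Discussion

Earlier improvements of the order $1/n$ for this class concern a fixed dimension. By stratified sampling, Makovoz [3] obtained squared error $O(n^{-1-1/d})$ for Lebesgue measure, with a constant depending on the domain. Together with Haussler's packing bound [4], his method gives $O(n^{-1-1/(d+1)})$ for arbitrary measures. Rates of this kind for other activations, norms and smoothness classes are due to Klusowski and Barron [5] and Siegel and Xu [6], [7]. See Ma and Yang [8] for a recent account and for deep networks.

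A gain of $n^{-1/d}$ is only a constant factor until $n$ is exponential in $d$. These results therefore leave the dimension-free order at $1/n$, and I know of no earlier improvement of that order in the setting of [1]. Proposition 1 gives one. When $n\ge6^d$, Theorem 1 below also gives the bound $250\,C^2d^{-1}n^{-1-1/d}$ for every domain and measure. The exponent here is that of Makovoz, while the constant decreases with $d$ at the optimal rate.

Barron asked for the exact rate in each dimension [1, Section II]. The lower bounds of [2], [3] for his class have exponent $1+2/d$. The sharp lower bound in [6] concerns the larger class of all mixtures of step functions, and networks with bounded coefficients. Theorem 3 answers the question for bounds that are uniform in the sigmoid and the measure, and does so for all pairs $(n,d)$ at once.

The upper bounds start from Barron's representation of $f$ as a mixture of steps. Maurey's sampling argument [9] is replaced by a selection that makes no error in a prescribed subspace. This principle is known: see Hayakawa, Oberhauser and Lyons [10], the rounding method of Bansal [11], and especially the compression lemma of Neumayer, Schäfer and Ullrich [12, Section 4]. A short proof of the version needed here is included. The subspace is then chosen through a Chebyshev expansion of the steps. On the ball this uses the tensor embedding familiar from kernel learning of half-spaces [13].

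The lower bounds use orthogonal polynomials on the ball, as in the work of Logan and Shepp [14], Petrushev [15] and Maiorov [16] on ridge functions. They also use linear maps that send each ridge function to a matrix of rank one. Zhu and Ren [17] use such a rank test for depth separation, and their integration by parts over blocks of coordinates is close to Lemma 6 below. An argument that applies to all ridge functions cannot give the order in (2), as Theorem 4 shows. The additional idea is to use the homogeneity of the step. After a projective change of variables a node still has rank one, whereas a sinusoid of frequency $R$ has effective rank of order $R$.

## III. Context and Statement of the Theorems

Let $B\subset\mathbf R^d$ be a bounded Borel set containing 0, and put $|\omega|_B=\sup_{x\in B}|\omega\cdot x|$. Following [1], let $\Gamma_{C,B}$ consist of the real functions on $B$ of the form

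$$f(x)=f(0)+\int(e^{i\omega\cdot x}-1)e^{i\theta(\omega)}F(d\omega),\qquad \int|\omega|_B\,F(d\omega)\le C, \tag{3}$$

where $F$ is a nonnegative measure. The value $d=\infty$ refers to a separable Hilbert space. A network (1) is called *admissible* if $c_0=f(0)$ and $\sum_{k\ge1}|c_k|\le2C$. Errors are measured in $L_2(\mu)$, for a probability measure $\mu$ on $B$. By [1, Theorems 1 and 4], some admissible network has squared error at most $4C^2/n$.

Define

$$m=m(n,d)=\min\Big\{k\ge1:\binom{k+d}{d}\ge n\Big\},\qquad m(n,\infty)=1.$$

For finite $d$, the usual binomial estimates give

$$\max\Big\{\frac{\ln n}{\ln(d+1)},\ d\Big(\frac{n^{1/d}}e-1\Big)\Big\}\le m\le\min\{n,\ dn^{1/d}\}.$$

Constants implied by $O(\cdot)$ and $\asymp$ are absolute throughout.

*Theorem 1:* Let $d<\infty$. For every $B$, $f\in\Gamma_{C,B}$, sigmoidal $\phi$, $\mu$ and $n\ge1$, there is an admissible network with

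$$\|f-f_n\|^2\le\frac{50\,C^2}{nm}. \tag{4}$$

Moreover, for every integer $k\ge0$ with $\ell=\binom{k+d}{d}+1<n$, there is one with

$$\|f-f_n\|^2\le\frac{8\,C^2}{\pi(2k+1)(\sqrt n-\sqrt\ell)^2}. \tag{5}$$

The constant 50 is not optimized, and (5) is the better form for moderate $n$. For example, with $k=2$ and $n\gg d^2$ it is about $0.51\,C^2/n$, which is below the bound $C^2/n$ in the note added in proof to [1].

*Theorem 2:* Let $B$ be a Euclidean ball centered at 0, with $1\le d\le\infty$. For every $f\in\Gamma_{C,B}$, sigmoidal $\phi$, $\mu$ and $n\ge1$, there is an admissible network with

$$\|f-f_n\|^2\le\frac{50\,C^2}{n\max\{m,\ln n\}}.$$

*Theorem 3:* Let $\phi(z)$ be the step $1_{\{z\ge0\}}$ or the ReLU $\max\{z,0\}$. There is an absolute constant $c>0$ such that the following hold for all $n\ge1$.

a) If $B$ is the Euclidean unit ball, $1\le d\le\infty$, there are $\mu$ and $f\in\Gamma_{C,B}$ such that every network (1) satisfies $\|f-f_n\|^2\ge cC^2/(n\max\{m,\ln n\})$.

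b) For every $d<\infty$ there are a set $B$ (the unit ball or the cube $[-1,1]^d$), a measure $\mu$ and $f\in\Gamma_{C,B}$ such that every network (1) satisfies $\|f-f_n\|^2\ge cC^2/(nm)$.

Let $E_n(B)$ be the supremum of $\inf_{f_n}\|f-f_n\|^2$ over sigmoidal $\phi$, probability measures $\mu$ and $f\in\Gamma_{1,B}$. For $n\ge2$, the three theorems give

$$\sup_{B\subset\mathbf R^d}E_n(B)\asymp\frac1{nm},\qquad 
E_n(\text{ball})\asymp\begin{cases}d^{-1}n^{-1-1/d},& d\le\ln n,\\[2pt] (n\ln n)^{-1},& \ln n\le d\le\infty.\end{cases} \tag{6}$$

They also give Proposition 1, since $|\omega|_{B_r}=r|\omega|$.

## IV. Analysis

The first lemma takes the place of Maurey's bound.

*Lemma 1:* Let $g$ be a bounded random element of a separable real Hilbert space. Let $V$ be a subspace, and let $\ell,n$ be integers with $\dim V<\ell<n$. For every $c'>E\operatorname{dist}(g,V)^2$, there is a convex combination $g^*$ of at most $n$ values of $g$ with

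$$\|Eg-g^*\|^2<\frac{c'}{(\sqrt n-\sqrt\ell)^2}.$$

The values may be chosen outside any given event of probability zero.

*Proof:* By the strong law of large numbers, applied to $g$ and to $\operatorname{dist}(g,V)^2$, it suffices to treat $g$ uniform on a list $g_1,\dots,g_N$ with $N\ge n$. Let $P$ be the projection onto $V$, and put $v_j=g_j-Pg_j$. Choose numbers $w_j>\|v_j\|^2$ whose average is less than $c'$. Set $s=n-\sqrt{n\ell}$. Let $y$ minimize

$$\Phi(y)=\Big\|\sum_j\Big(y_j-\frac sN\Big)v_j\Big\|^2+\frac ns\sum_jw_jy_j(1-y_j)$$

over $[0,1]^N$, subject to $\sum y_j=s$ and $\sum(y_j-s/N)Pg_j=0$. These are at most $\ell$ linear constraints.

The point with all coordinates $s/N$ is feasible, so $\Phi(y)<nc'$. Hence $g^*=s^{-1}\sum y_jg_j$ satisfies

$$\|Eg-g^*\|^2\le\frac{\Phi(y)}{s^2}<\frac{c'}{(\sqrt n-\sqrt\ell)^2}.$$

It remains to count the terms. Let $J=\{j:0<y_j<1\}$. The perturbations $z\in\mathbf R^J$ that preserve the constraints form a space of dimension at least $|J|-\ell$. On this space, the second-order condition for a minimum gives

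$$\Big\|\sum z_jv_j\Big\|^2\ge\frac ns\sum w_jz_j^2.$$

Thus the Gram matrix of the vectors $v_j/\sqrt{w_j}$, $j\in J$, has at least $|J|-\ell$ eigenvalues of size at least $n/s$. Its trace is at most $|J|$. So $n(|J|-\ell)\le s|J|$, that is, $|J|\le\sqrt{n\ell}$. At most $s$ coordinates of $y$ equal 1, and therefore at most $n$ are nonzero. □

The next lemma reduces network approximation to the choice of a subspace. Let $T_j(\cos\psi)=\cos j\psi$ define the Chebyshev polynomials.

*Lemma 2:* Let $V\subset L_2(\mu)$ be a subspace containing the constants, with $\dim V<\ell<n$. Suppose that

$$S>\sum_{j\ge1}j^{-2}\sup_{|\alpha|_B=1}\operatorname{dist}(T_j(\alpha\cdot x),V)^2.$$

Then for every $f\in\Gamma_{C,B}$ and sigmoidal $\phi$ there is an admissible network with

$$\|f-f_n\|^2\le\frac{4C^2S}{\pi(\sqrt n-\sqrt\ell)^2}.$$

*Proof:* We may assume that $\int|\omega|_BF(d\omega)=C>0$. Draw $\omega$ from the distribution $|\omega|_BF(d\omega)/C$, and put $\alpha=\omega/|\omega|_B$. Independently, draw $t$ uniformly from $[-1,1]$. Define

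$$h_t(z)=1_{\{z>t\}}-1_{\{t<0\}},\qquad g(x)=-2C\sin(|\omega|_Bt+\theta(\omega))\,h_t(\alpha\cdot x).$$

For smooth $u$ and $|z|\le1$ one has $\int_{-1}^1u'(t)h_t(z)\,dt=u(z)-u(0)$. Taking real parts in (3) therefore gives $Eg=f-f(0)$.

Write $t=\cos\psi$. Direct integration gives the sine series

$$1_{\{z>\cos\psi\}}-\frac\psi\pi=\frac2\pi\sum_{j\ge1}\frac{T_j(z)}j\sin j\psi\qquad\text{in }L_2(0,\pi).$$

Put $z=\alpha\cdot x$ and project onto $V^\perp$, which removes the terms that are constant in $x$. Since $|dt/d\psi|\le1$, Parseval's identity yields

$$\int_{-1}^1\operatorname{dist}(h_t(\alpha\cdot x),V)^2\,dt\le\frac2\pi\sum_{j\ge1}j^{-2}\operatorname{dist}(T_j(\alpha\cdot x),V)^2.$$

Hence $E\operatorname{dist}(g,V)^2<4C^2S/\pi$. Lemma 1 now gives the required bound, with strict inequality, for a combination of $n$ functions $h_t(\alpha\cdot x)$ whose coefficients have absolute sum at most $2C$.

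Almost surely $\mu\{x:\alpha\cdot x=t\}=0$, so this may be required of the selected pairs $(\alpha,t)$. Replace $h_t(\alpha\cdot x)$ by $\phi(\lambda(\alpha\cdot x-t))$ if $t\ge0$, and by $-\phi(\lambda(t-\alpha\cdot x))$ if $t<0$. As $\lambda\to\infty$, the replacements converge to $h_t(\alpha\cdot x)$ boundedly and $\mu$-almost everywhere. Taking $\lambda$ large completes the proof. □

*Proof of Theorem 1:* Let $V$ be the space of polynomials of degree at most $k$. The distances in Lemma 2 vanish for $j\le k$ and are at most 1 otherwise. Since $\sum_{j>k}j^{-2}<2/(2k+1)$, (5) follows.

For $m\le12$, (4) follows from Barron's bound. Let $m\ge13$, so that $m\le\binom{m-1+d}{d}<n$. Take $k=\lceil m/4\rceil-2$. The ratio $\binom{j+d}{d}/(j+1)$ is nondecreasing in $j$, and thus

$$\ell\le\frac{(k+1)n}m+1\le\frac{(k+2)n}m\le\frac{4n}{13},\qquad 2k+1\ge\frac m2-3\ge\frac{7m}{26}.$$

Substitution in (5) gives (4), with the constant $208/\big(7\pi(1-2/\sqrt{13})^2\big)<50$. □

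## V. Approximation on Euclidean and Hilbert Balls

On a ball, one subspace of dimension less than $n/4$ nearly contains all the functions $T_j(\alpha\cdot x)$ with $j$ up to a multiple of $\ln n$, whatever the dimension. This subspace depends on $\mu$.

*Proof of Theorem 2:* By scaling, let the radius be 1. In view of Theorem 1 and Barron's bound, it suffices to obtain squared error $50C^2/(n\ln n)$ when $\ln n>12$. Set $k=\lceil(\ln n)/4\rceil$ and $\ell=\lfloor n/4\rfloor$. Then $6^k\le6\sqrt n$.

Let $\Psi(x)=(x,x^{\otimes2},\dots,x^{\otimes k})$, so that $\|\Psi(x)\|^2\le k$ on $B$. The operator $\xi\mapsto\langle\xi,\Psi(\cdot)\rangle$ into $L_2(\mu)$ has squared Hilbert–Schmidt norm at most $k$. Let $V$ be spanned by the constants and the first $\ell-2$ left singular functions of this operator. Then

$$\operatorname{dist}(\langle\xi,\Psi\rangle,V)^2\le\frac{k}{\ell-1}\|\xi\|^2\le\frac{5k}n\|\xi\|^2.$$

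The recurrence $T_{j+1}=2zT_j-T_{j-1}$ shows that the coefficients of $T_j$ have absolute sum at most $(1+\sqrt2)^j\le6^{j/2}$. So for $j\le k$ and $|\alpha|=1$, the function $T_j(\alpha\cdot x)$ is a constant plus $\langle\xi,\Psi(x)\rangle$ with $\|\xi\|^2\le6^j$. Therefore

$$\operatorname{dist}(T_j(\alpha\cdot x),V)^2\le\frac{5k\,6^j}n,\qquad j\le k. \tag{7}$$

As $6^j/j^2$ increases with $j$, the sum in Lemma 2 is less than

$$\frac{5\cdot6^k}n+\frac1k\le\frac{30}{\sqrt n}+\frac4{\ln n}\le\frac5{\ln n}.$$

Also $(\sqrt n-\sqrt\ell)^2\ge n/4$. Lemma 2 gives squared error at most $80C^2/(\pi n\ln n)$. □

## VI. Lower Bounds for Networks with Unrestricted Weights

Hilbert spaces in this section are complex. An element of a tensor product $H\otimes H'$ is regarded as a matrix, with Hilbert–Schmidt norm $\|\cdot\|$ and largest singular value $\|\cdot\|_{\rm op}$. The Eckart–Young theorem implies

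$$\|W-G\|^2\ge\|W\|^2-\operatorname{rank}(G)\,\|W\|_{\rm op}^2. \tag{8}$$

The following facts are from [14] for $d=2$ and [15] in general; they are immediate for $d=1$. Give the unit ball of $\mathbf R^d$ the uniform probability measure. Let $\mathcal V_k$ be the space of polynomials of degree at most $k$ that are orthogonal to all polynomials of lower degree, and let $P_k$ be the projection onto it. For a unit vector $u$, put $Z_{k,u}(y)=U_k(u\cdot y)$, where $U_k$ is the $k$th orthonormal polynomial for the law of $u\cdot y$. Then $Z_{k,u}\in\mathcal V_k$ and, with $du$ the uniform probability measure on the sphere,

$$\int|\langle p,Z_{k,u}\rangle|^2\,du=\frac{\|p\|^2}{\dim\mathcal V_k}\quad(p\in\mathcal V_k),\qquad\dim\mathcal V_k=\binom{k+d-1}{d-1}. \tag{9}$$

In particular, $P_k$ maps every square-integrable function of $u\cdot y$ to a multiple of $Z_{k,u}$.

### A. A General Criterion

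Let $z$ be uniform on the unit disc, and let $z'$ be independent of $z$ and uniform on $Q=[5,6]\times[0,1]$. Write $(q,s)=z+z'$, so that $4\le q\le7$ and $-1\le s\le2$. The following planar estimate is proved in the Appendix.

*Lemma 3:* For every $\delta>0$ there is $K\ge1$ with the following property. Let $R\ge K$, $R/2\le\lambda\le R$ and $\gamma\in C^1[3,8]$. Let $Y_k\in\mathcal V_k\otimes L_2(Q)$ be obtained by applying $P_k$, in the variable $z$, to $\gamma(q)e^{i\lambda s/q}$. Then there are matrices $\tilde Y_k$, equal to zero for $k+1>KR$, such that

$$\|\tilde Y_k\|_{\rm op}^2\le\frac{K\|\gamma\|^2}{R^2},\qquad\sum_k\|Y_k-\tilde Y_k\|^2\le\delta\big(\|\gamma\|^2+R^{-2}\|\gamma'\|^2\big).$$

The norms of $\gamma$ and $\gamma'$ are taken in $L_2[3,8]$.

Let $B\subset\mathbf R^d$ be compact, convex and symmetric. An *$(R,M)$-system* on $B$ consists of a probability measure $\rho$ on $B$, a point $x_*\in B$, a random frequency $\omega$, and countably many linear maps $\Pi_\nu$ from $L_2(\rho)$ to finite-dimensional Hilbert spaces $H_\nu$, subject to four conditions.

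1) Every value of $\omega$ satisfies $|\omega|_B\le R$ and $\omega\cdot x_*\ge R/2$.

2) For all $g$, $\sum_\nu\|\Pi_\nu g\|^2\le\|g\|^2$. For each $\nu$ and each $a\in\mathbf R^d$, the map $\Pi_\nu$ sends the square-integrable functions of $a\cdot y$ into a space of dimension at most one.

3) For $0<\tau<1$, $\Pi_\nu e^{i\tau\omega\cdot y}=\gamma_\nu(\tau)v_\nu(\omega)$, where $\|v_\nu(\omega)\|=1$ and $\sum_\nu|\gamma_\nu(\tau)|^2=1$.

4) Let $\omega'$ be an independent copy of $\omega$, and put $\kappa_\nu=\min\{1,(M-1)E|\langle v_\nu(\omega),v_\nu(\omega')\rangle|^2\}$. Then

$$\sum_\nu\kappa_\nu\int_{1/7}^{1/4}|\gamma_\nu(\tau)|^2\,d\tau\le10^{-6}.$$

The last condition says that, for most $\nu$, the images of $M$ random sinusoids are nearly orthogonal.

*Lemma 4:* There is an absolute integer $A\ge1$ with the following property. Suppose that $B$ carries an $(R,M)$-system.

a) Let $\phi$ be the step or the ReLU. If $R\ge A$ and $MR\ge An$, there are $\mu$ and $f\in\Gamma_{1,B}$ such that $\|f-f_n\|^2\ge1/(25MR^2)$ for every network (1).

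b) If $M\ge An$, there are $\mu$ and $f\in\Gamma_{1,B}$ for which the same bound holds for every $f_n=c_0+\sum_{k=1}^n g_k(a_k\cdot x)$ with terms in $L_2(\mu)$.

*Proof:* We first prove a), in four steps.

*Step 1: The measure and the matrices.* Let $y,y'$ have law $\rho$, with $y,y',z,z'$ independent. Let $\mu$ be the law of

$$X=\frac{sx_*+y+y'}q.$$

Since $|s|+2\le q$, this point lies in $B$. The function $\phi$ is positively homogeneous of degree $p\in\{0,1\}$. Put $w(q)=q^p/(Eq^{2p})^{1/2}$. Then $Ew(q)^2=1$, and on $[3,8]$ we have $0\le w\le2$ and $|w'|\le1$.

For $h\in L_2(\mu)$, take the function $w(q)h(X)$ and apply $P_k$ in $z$, $\Pi_\nu$ in $y$, and $\Pi_{\nu'}$ in $y'$. The result is a matrix

$$(\mathcal Th)_{k\nu\nu'}\in(\mathcal V_k\otimes H_\nu)\otimes(L_2(Q)\otimes H_{\nu'}).$$

Families of such matrices are given the direct sum norm. By condition 2, $\|\mathcal Th\|\le2\|h\|$.

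For a single node, homogeneity gives

$$q^p\phi(a\cdot X+b)=\phi\big(\zeta\cdot z+a\cdot y+\zeta\cdot z'+a\cdot y'\big),\qquad\zeta=(b,\ a\cdot x_*).$$

For fixed $z'$ and $y'$, this is a function of the independent variables $\zeta\cdot z$ and $a\cdot y$. It is therefore an $L_2$ limit of sums of products of a function of one with a function of the other. So $P_k\otimes\Pi_\nu$ maps it into a line that does not depend on $z',y'$. Every matrix of a node thus has rank at most one. The constant function is the node with $a=0$ and $b=1$.

*Step 2: The target.* Draw independent copies $\omega_1,\dots,\omega_M$ of $\omega$ and independent uniform signs $\epsilon_j$. Set $f^*(x)=\sum_j\epsilon_je^{i\omega_j\cdot x}$ and $W=\mathcal Tf^*$. By condition 3,

$$W_{k\nu\nu'}=\sum_j\epsilon_j\,Y_k^{j\nu\nu'}\otimes\big(v_\nu(\omega_j)\otimes v_{\nu'}(\omega_j)\big). \tag{10}$$

Each term is a Kronecker product of two matrices. The matrix $Y_k^{j\nu\nu'}$ is that of Lemma 3, for $\lambda=\omega_j\cdot x_*$ and the amplitude

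$$\gamma_{\nu\nu'}(q)=w(q)\gamma_\nu(1/q)\gamma_{\nu'}(1/q).$$

Note that $\sum_k\|Y_k^{j\nu\nu'}\|^2=E|\gamma_{\nu\nu'}(q)|^2$.

Differentiating condition 3 in $\tau$ and using conditions 1 and 2 gives $\sum_\nu|\gamma_\nu'(\tau)|^2\le R^2$. On $[3,8]$ it follows that $\sum|\gamma_{\nu\nu'}|^2\le4$ and $\sum|\gamma_{\nu\nu'}'|^2\le(1+4R/9)^2\le4R^2$. Hence

$$\sum_{\nu,\nu'}\|\gamma_{\nu\nu'}\|^2\le20,\qquad\sum_{\nu,\nu'}\|\gamma'_{\nu\nu'}\|^2\le20R^2. \tag{11}$$

*Step 3: Orthogonalization.* Enlarge each $H_\nu$, if necessary, to dimension at least $M$. Let $\sigma_1,\dots,\sigma_M$ be the singular values of the matrix with columns $v_\nu(\omega_j)$. Its polar decomposition supplies orthonormal vectors $u_{\nu1},\dots,u_{\nu M}$ with

$$D_\nu:=\sum_j\|v_\nu(\omega_j)-u_{\nu j}\|^2=\sum_i(\sigma_i-1)^2.$$

Since $\sum\sigma_i^2=M$, we have $D_\nu\le2M$. Also

$$D_\nu\le\sum_i(\sigma_i^2-1)^2=\sum_{i\ne j}|\langle v_\nu(\omega_i),v_\nu(\omega_j)\rangle|^2.$$

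Consequently $ED_\nu\le2M\kappa_\nu$.

Define $W'$ by replacing the vectors $v$ in (10) with the vectors $u$. Then $\|W'\|^2=M\,Ew(q)^2=M$. The mean of $\|W-W'\|^2$ over the signs is at most

$$\sum_{\nu,\nu'}2(D_\nu+D_{\nu'})\,E|\gamma_{\nu\nu'}(q)|^2\le16\sum_\nu D_\nu\,E|\gamma_\nu(1/q)|^2.$$

The variable $1/q$ lies in $[1/7,1/4]$ and has density at most 49. By condition 4, the last expression has mean at most $1568\cdot10^{-6}M$ over the frequencies. Fix frequencies and signs for which $\|W-W'\|\le0.1\sqrt M$.

*Step 4: The rank bound.* Apply Lemma 3 with $\delta=1/4000$, and take $A\ge6000K^2$. Define $W''$ from $W'$ by replacing each $Y$ with $\tilde Y$. By orthonormality and (11), $\|W'-W''\|^2\le M/100$. Thus

$$\|W''\|\ge0.9\sqrt M,\qquad \|W-W''\|\le0.2\sqrt M.$$

Each matrix $W''_{k\nu\nu'}$ is block diagonal, with blocks $\pm\tilde Y_k^{j\nu\nu'}$. Therefore

$$\sum_{k,\nu,\nu'}\|W''_{k\nu\nu'}\|_{\rm op}^2\le KR\cdot\frac{20K}{R^2}\le\frac M{300n}. \tag{12}$$

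Let $g$ be any complex combination of at most $3n$ nodes. By Step 1, (8) and (12),

$$\|W''-\mathcal Tg\|^2\ge0.81M-0.01M.$$

It follows that $2\|f^*-g\|\ge\|W-\mathcal Tg\|\ge0.6\sqrt M$.

If the real and imaginary parts of $f^*$ were both within $0.2\sqrt M$ of networks (1), then $f^*$ would be within $0.2\sqrt{2M}<0.3\sqrt M$ of a combination of $2n+1$ nodes. So one of the two parts has distance at least $0.2\sqrt M$ from every network. Divided by $MR$, that part belongs to $\Gamma_{1,B}$. This proves a).

For b), condition 4 provides $\tau\in[1/7,1/4]$ with $\sum_\nu\kappa_\nu|\gamma_\nu(\tau)|^2\le10^{-5}$. Use $X=\tau(y+y')$ and $(\mathcal Th)_{\nu\nu'}=(\Pi_\nu\otimes\Pi_{\nu'})h(X)$, with no variables $z,z'$. Every ridge function now gives matrices of rank at most one. Formula (10) holds with the scalar $\gamma_\nu(\tau)\gamma_{\nu'}(\tau)$ in place of $Y$, and Step 3 again gives $\|W'\|^2=M$ and $\|W-W'\|\le0.1\sqrt M$. Take $W''=W'$. The squared operator norms sum to $1\le M/(300n)$, and the argument after (12) is unchanged. □

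### B. Systems on the Ball and the Cube

In the next two lemmas, $L\ge A$ is a sufficiently large absolute integer and $m=m(n,d)$.

*Lemma 5:* Let $R=L^2(m+d)$. The unit ball of $\mathbf R^d$ carries an $(R,M)$-system with $M=\lceil An/R\rceil$. If $d\ge\max\{2,m\}$, it also carries one with $M=An$.

*Proof:* Let $\rho$ be uniform and take $\Pi_k=P_k$. Fix a unit vector $x_*$, and let $\omega=Ru$ with $u$ uniform on the spherical cap $\{u\cdot x_*\ge1/2\}$. Conditions 1–3 hold with $v_k(\omega)=Z_{k,u}$.

The sphere has a 1-net of at most $3^d$ points, so the cap has measure at least $3^{-d}$. By (9), $\kappa_k\le(M-1)3^d/\dim\mathcal V_k$. Put $k_0=L(m+d)$. Since $n\le(m+d)^d/d!$, for $k>k_0$ we have

$$\dim\mathcal V_k\ge\frac{k_0^{d-1}}{(d-1)!}\ge\frac{L^{d-1}n}{m+d}.$$

For these $k$, it follows that $\kappa_k\le A3^d/L^{d+1}$ for the first choice of $M$, and $\kappa_k\le A6^d/L^{d-1}$ for the second. In both cases $\kappa_k\le36A/L$.

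For the remaining degrees, let $\Lambda$ be the volume of the ball. An inscribed cube shows that $\Lambda\ge(2/\sqrt d)^d$. Plancherel's theorem, applied to an orthonormal basis of the polynomials of degree at most $k_0$, gives

$$\int_{\mathbf R^d}\sum_{k\le k_0}\|P_ke^{i\xi\cdot y}\|^2\,d\xi=\frac{(2\pi)^d}\Lambda\binom{k_0+d}d.$$

In polar coordinates, the left side is at least $\Lambda(R/7)^d\int_{1/7}^{1/4}\sum_{k\le k_0}|\gamma_k(\tau)|^2d\tau$. Using $\binom{k_0+d}d\le(e(k_0+d)/d)^d$, we obtain

$$\int_{1/7}^{1/4}\sum_{k\le k_0}|\gamma_k(\tau)|^2\,d\tau\le\Big(\frac{7\pi e(k_0+d)}{2R}\Big)^d\le\Big(\frac{60}L\Big)^d.$$

The sum in condition 4 is thus at most $(60+36A)/L$, which is small enough for large $L$. □

*Lemma 6:* Let $d\ge4L^2m$ and $R=Lm$. The cube $[-1,1]^d$ carries an $(R,M)$-system with $M=\lceil An/R\rceil$.

*Proof:* Form $R$ disjoint blocks of $D=\lfloor d/R\rfloor$ coordinates. Then $D\ge\sqrt{d/m}\ge2$, and

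$$M\le n\le\big(e(1+d/m)\big)^m\le(d/m)^{2m}\le D^{4m}. \tag{13}$$

Under $\rho$, let the coordinates in the blocks be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, and let the other coordinates be zero. Let $\omega$ have a single 1 in each block, at independent uniform positions, and zeros elsewhere. With $x_*=(1,\dots,1)$, condition 1 holds.

The functions $\psi_0=1$ and $\psi_1(t)=\tan(\pi t/2)$ are orthonormal for this density. Complete them to a real orthonormal basis $(\psi_l)_{l\ge0}$. On one block, with coordinates $y_1,\dots,y_D$, consider the maps

$$g\mapsto Eg,\qquad g\mapsto\big(E\,g\psi_1(y_i)\big)_{i\le D},\qquad g\mapsto D^{-1/2}\sum_{i\le D}\zeta^i\,E\,g\psi_l(y_i)\quad(l\ge2,\ \zeta^D=1).$$

The second takes values in $\mathbf C^D$, and the others are scalar. By Bessel's inequality and the unitarity of the discrete Fourier transform, their direct sum is a contraction. Let the $\Pi_\nu$ be all tensor products of such maps, one for each block. Their direct sum is again a contraction. Let $S(\nu)$ be the set of blocks on which $\Pi_\nu$ uses the second map.

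For smooth $g$, integration by parts gives $E\,g\psi_1(y_i)=\pi^{-1}E\,\partial_ig$. So $\Pi_\nu$ sends every smooth function of $a\cdot y$ to a multiple of $\bigotimes_{b\in S(\nu)}a^{(b)}$, where $a^{(b)}$ is the part of $a$ in block $b$. By density the same holds for square-integrable functions of $a\cdot y$. This is condition 2.

Write $e^{i\tau t}=\sum_l\eta_l(\tau)\psi_l(t)$. On one block, the maps send $e^{i\tau y_j}$ to $\eta_0(\tau)$, to $\eta_1(\tau)$ times the $j$th unit vector, and to $D^{-1/2}\eta_l(\tau)\zeta^j$. Taking products gives condition 3, with

$$E|\langle v_\nu(\omega),v_\nu(\omega')\rangle|^2=D^{-|S(\nu)|}.$$

By (13), $\kappa_\nu\le\min\{1,D^{4m-|S(\nu)|}\}\le2^{4m-|S(\nu)|}$. Under the weights $|\gamma_\nu(\tau)|^2$, the number $|S(\nu)|$ is binomial, with $R$ trials and success probability

$$|\eta_1(\tau)|^2=\Big(\int_0^1\sin\tau t\,\sin\pi t\,dt\Big)^2.$$

On $[1/7,1/4]$ this is at least an absolute constant $p_0>0$. Hence $\sum_\nu\kappa_\nu|\gamma_\nu(\tau)|^2\le\big(16(1-p_0/2)^L\big)^m$, which gives condition 4 for large $L$. □

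*Proof of Theorem 3:* It suffices to take $C=1$. With $M=\lceil An/R\rceil$, Lemma 4a gives the lower bound $1/(25R(An+R))$. This is at least a constant times $1/(nR)$ whenever $R=O(n)$.

For b), use Lemma 6 if $d\ge4L^2m$, and Lemma 5 otherwise. In both cases $R=O(m)$, and $m\le n$.

For a), put $d_0=\lceil\log_2(n+1)\rceil$ and $d'=\min\{d,d_0\}$, and apply Lemma 5 in a subspace of dimension $d'$. Networks restrict to networks on this subspace, and the target extends to the whole ball with the same frequencies. Since $\binom{2d_0}{d_0}\ge2^{d_0}\ge n$, we have $m(n,d_0)\le d_0$. Therefore $R\le L^2(m+2d_0)=O(\max\{m,\ln n\})$, which is also $O(n)$. □

## VII. Extension to Other Activations

The order in (6) is that of the least favorable sigmoid. In high dimension, the most favorable activation gains exactly one more logarithm.

*Theorem 4:* Let $B$ be the Euclidean unit ball, and let $n\ge3$.

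a) If $d\ge\log_2n$, there are $\mu$ and $f\in\Gamma_{C,B}$ whose squared distance from every sum of a constant and $n$ ridge functions in $L_2(\mu)$ is at least $cC^2/(n\ln^2n)$, with $c>0$ absolute.

b) There is one sigmoidal $\phi$ for which networks (1), with unrestricted coefficients, achieve squared error $O(C^2/(n\ln^2n))$ for all $d$, $\mu$ and $f\in\Gamma_{C,B}$.

*Proof:* For a), work in a subspace of dimension $d'=\lceil\log_2n\rceil\ge2$, where $m(n,d')\le d'$. Apply Lemmas 5 and 4b, with $M=An$ and $R\le2L^2d'$.

For b), let $\phi(z)=0$ for $z\le0$ and $\phi(z)=1+(\cos z)/\lceil\sqrt z\rceil$ for $z>0$. The denominator is constant on arbitrarily long intervals. So on $B$, each function $\cos(\omega\cdot x+\theta)$ is a multiple of one node plus a constant.

We may assume $\ln n>12$. Normalize $F$ and draw $\omega$ as in Lemma 2, and put

$$g=C\,\frac{\cos(\omega\cdot x+\theta(\omega))-\cos\theta(\omega)}{|\omega|}.$$

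Then $Eg=f-f(0)$, and $g$ is a $C$-Lipschitz function of $\alpha\cdot x$ bounded by $C$. Take $k$, $\ell$ and $V$ from Section V. By Jackson's theorem, $g$ is uniformly within $O(C/k)$ of a polynomial of degree $k$ in $\alpha\cdot x$. This polynomial is $O(C)$ on $[-1,1]$, so its Chebyshev coefficients are $O(C)$. By (7),

$$\operatorname{dist}(g,V)=O\big(C/k+Ck(k6^k/n)^{1/2}\big)=O(C/\ln n).$$

Lemma 1 completes the proof. □

## VIII. Conclusion

Under the hypotheses of Barron's theorem, the order $C^2/n$ improves to $C^2/(nm)$ on every bounded domain, and to $C^2/(n\max\{m,\ln n\})$ on a Euclidean or Hilbert ball. Both orders are exact in the worst case, for all $n$ and $d$. The measures in the lower bounds depend on $n$, so a particular measure may allow faster convergence. A particular sigmoid may also do better than the step. For the logistic function, the dimension-free order on the ball lies between $1/(n\ln^2n)$ and $1/(n\ln n)$ and is not determined here.

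## Appendix

This appendix proves Lemma 3. Fix $\eta\in(0,1)$, to be chosen in terms of $\delta$. The constants $K_1,K_2$ depend only on $\eta$.

*Plane waves on the disc.* For $d=2$ one has $U_k(\cos\psi)=\sin((k+1)\psi)/\sin\psi$. Hence $P_ke^{iru\cdot z}=\beta_k(r)Z_{k,u}$, where

$$\beta_k(r)=\frac2\pi\int_0^\pi e^{ir\cos\psi}\sin\psi\,\sin((k+1)\psi)\,d\psi.$$

These are the sine coefficients of $e^{ir\cos\psi}\sin\psi$, which vanishes at $0$ and $\pi$. Parseval's identity for this function and its derivative gives

$$\sum_k|\beta_k|^2=1,\qquad\sum_k(k+1)^2|\beta_k|^2\le r^2+1.$$

Let $r\ge1$. Define $\beta_k^\circ(r)$ by omitting the interval $|\psi-\pi/2|<\eta$ from the integral. Then $\sum_k|\beta_k-\beta_k^\circ|^2\le4\eta/\pi$.

Van der Corput's lemma [18, Ch. VIII, §1.2] states that if a real phase satisfies $|\Phi''|\ge\sigma>0$ on an interval, then the integral of $e^{i\Phi}g$ over that interval is $O(\sigma^{-1/2}(\sup|g|+\int|g'|))$. On the two remaining intervals, the phases $r\cos\psi\pm(k+1)\psi$ satisfy this hypothesis with $\sigma=r\sin\eta$. So $|\beta_k^\circ(r)|^2\le K_1/r$ for all $k$.

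Put $\tilde\beta_k=\beta_k^\circ$ if $\eta r/K_1\le k+1\le r/\eta$, and $\tilde\beta_k=0$ otherwise. Then

$$|\tilde\beta_k(r)|^2\le\frac{K_2(k+1)}{r^2},\qquad\sum_k|\beta_k-\tilde\beta_k|^2\le2\Big(\frac{4\eta}\pi+\eta\Big)+2\eta^2\le7\eta. \tag{14}$$

*Definition of $\tilde Y_k$.* Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$, supported in $(3,8)$ and $(-2,3)$, and equal to 1 on $[4,7]$ and $[-1,2]$, respectively. Let

$$G(q,s)=\chi_1(q)\chi_2(s)\gamma(q)e^{i\lambda s/q}.$$

With unitary Fourier transforms,

$$\hat G(\xi)=\frac1{\sqrt{2\pi}}\int\chi_1(q)\gamma(q)\,\hat\chi_2(\xi_2-\lambda/q)\,e^{-i\xi_1q}\,dq. \tag{15}$$

The matrix $Y_k$ is the restriction to $Q$ of the $\mathcal V_k$-valued function $z'\mapsto P_kG(\cdot+z')$. The Fourier transform of that function is $\hat G(\xi)\beta_k(|\xi|)Z_{k,\xi/|\xi|}$. Assume $R\ge32$, and set

$$\Omega=\{\xi:|\xi|\le R/\eta,\ \xi_2\ge R/32\}.$$

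Let $\tilde Y_k$ be the restriction to $Q$ of the function with Fourier transform $1_\Omega(\xi)\hat G(\xi)\tilde\beta_k(|\xi|)Z_{k,\xi/|\xi|}$. It vanishes for $k+1>R/\eta^2$.

*The error.* Write $N=\|\gamma\|^2+R^{-2}\|\gamma'\|^2$. Then $\|G\|^2=O(N)$ and $\|\nabla G\|^2=O(R^2N)$. By Plancherel's theorem and (14),

$$\sum_k\|Y_k-\tilde Y_k\|^2\le7\eta\|G\|^2+\int_{\Omega^c}|\hat G|^2.$$

The region $|\xi|>R/\eta$ contributes at most $\eta^2R^{-2}\|\nabla G\|^2=O(\eta^2N)$. Since $\lambda/q\ge R/16$, formula (15) and Plancherel's theorem in $\xi_1$ bound the contribution of $\xi_2<R/32$ by $\|\gamma\|^2\int_{|t|>R/32}|\hat\chi_2(t)|^2dt$. Taking $\eta$ small and then $R$ large makes the total at most $\delta N$.

*The operator norm.* A change of variables gives $\int_3^8|\hat\chi_2(\xi_2-\lambda/q)|\,dq\le128\|\hat\chi_2\|_1/R$. The Cauchy–Schwarz inequality in (15) then gives

$$|\hat G(\xi)|^2\le h(\xi_2):=\frac{128\|\hat\chi_2\|_1}R\int_3^8|\gamma(q)|^2\,|\hat\chi_2(\xi_2-\lambda/q)|\,dq,$$

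and $\int h=O(\|\gamma\|^2/R)$.

Write $\xi=ru$ with $u=(\cos\vartheta,\sin\vartheta)$. On $\Omega$ we have $r\ge R/32$ and $\sin\vartheta\ge\eta/32$. For a unit vector $p\in\mathcal V_k$, Plancherel's theorem, (14) and (9) yield

$$\begin{aligned}\int_Q|\langle\tilde Y_k(z'),p\rangle|^2dz'&\le\iint_\Omega h(r\sin\vartheta)\,\frac{K_2(k+1)}r\,|\langle Z_{k,u},p\rangle|^2\,dr\,d\vartheta\\&\le\frac{32K_2(k+1)}R\cdot\frac{32}\eta\Big(\int h\Big)\cdot\frac{2\pi}{k+1}.\end{aligned}$$

This is at most $K\|\gamma\|^2/R^2$, for a constant $K$ depending only on $\delta$. □
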